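# Minimax prediction in functional linear regression between Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction in the model $Y=SX+\varepsilon$, where the input and the output belong to arbitrary separable Banach spaces and the operator $S$ is bounded but need not be compact. Given the training inputs, we show that the minimax risk lies between the largest term and the dyadic sum of one sequence of local entropy numbers. This determines the risk up to a logarithmic factor for every pair of spaces, and shows that Fano's method is nearly sharp whatever the norm. When the outputs are continuous functions and only the size of the noise is known, we compute the minimax risk exactly, for every sample size and every design. For Gaussian inputs we obtain sharp rates in supremum norm, which principal component predictors miss by a power of $n$. We also prove a central limit theorem for a predictor, with no bias term and no Hilbert structure.

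## 1 Introduction

### 1.1 The model

Forecasting one curve from another is a basic task of functional data analysis (Ramsay and Silverman, 2005). The simplest model for it is

$$Y=SX+\varepsilon, \tag{1}$$

where $S$ is a linear operator. Crambes and Mas (2009) studied (1) for data in a Hilbert space and a Hilbert–Schmidt operator. They gave an expansion of the prediction risk of functional PCA, a minimax lower bound and a central limit theorem. They sought to assume as little regularity as possible, and ended by proposing an extension to Banach spaces such as $C[0,1]$, Hölder or Besov spaces. That extension is the subject of this paper.

There are two reasons to want it. A confidence band requires control of the error in supremum norm. Moreover, simple mechanisms such as a concurrent effect $b(t)X(t)$, a delay or a change of time are not compact operators.

Let $E$ and $F$ be separable real Banach spaces, with $X\in E$, $Y\in F$ and $\mathbb E\|X\|^2<\infty$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and an independent new input $X_{n+1}$. Bold letters denote training samples, so that $A\mathbf X=(AX_i)_{i\le n}$. The space $F^n$ carries the norm $\max_i\|z_i\|$.

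For a class $\mathcal S$ of bounded operators from $E$ to $F$, the minimax risk is

$$\mathcal R_n(\mathcal S)=\inf_{\widehat Y}\sup_{S\in\mathcal S}\big(\mathbb E\|\widehat Y-SX_{n+1}\|^2\big)^{1/2},$$

the infimum being over all measurable functions of the sample and of $X_{n+1}$. We write $\mathcal R(\mathcal S,\mathbf x)$ for the same quantity when the training inputs are held fixed at $\mathbf x\in E^n$. The main example is the ball $\mathcal B_L=\{S:\|S\|\le L\}$, which imposes no smoothness. A plug-in predictor $\widehat SX_{n+1}$ has mean square error $\mathbb E\,\ell(\widehat S-S)^2$, where

$$\ell(A)=\big(\mathbb E\|AX\|^2\big)^{1/2}.$$

### 1.2 Estimation

We use two kinds of procedure. A *linear smoother* is a predictor $\sum_i a_iY_i$ whose weights depend on the inputs only. For a given tuning parameter, the PCA and ridge predictors are of this kind. The error is

$$\sum_i a_iY_i-SX_{n+1}=S\Big(\sum_i a_iX_i-X_{n+1}\Big)+\sum_i a_i\varepsilon_i. \tag{2}$$

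This suggests a choice of weights that needs no basis. With $|a|_2$ the Euclidean norm, set

$$D_n(L,\sigma)=\min_{a\in\mathbb R^n}\Big\{L\Big\|X_{n+1}-\sum_i a_iX_i\Big\|+\sigma|a|_2\Big\}. \tag{3}$$

The *balancing predictor* uses the minimizer of least Euclidean norm.

A *minimum contrast estimator* minimizes $\Psi(\mathbf Y-S'\mathbf X)$ over $S'\in\mathcal S$, for some function $\Psi$ on $F^n$. Its error $A$ is a difference of two elements of $\mathcal S$, and $A\mathbf X$ is a difference of two vectors of small contrast. The work consists in building $\Psi$ so that these two facts force $\ell(A)$ to be small.

### 1.3 Gaussian measures, entropy and local sets

Let $|y|_{\mathcal H}$ be the Cameron–Martin norm of the noise, infinite outside the Cameron–Martin space. For $z\in F^n$ put $|z|_{\mathcal H}^2=\sum_i|z_i|_{\mathcal H}^2$. The ball $\mathbb B=\{z:|z|_{\mathcal H}\le1\}$ is compact in $F^n$, and $\sup_{\mathbb B}t$ is the standard deviation of $t(\boldsymbol\varepsilon)$ for each $t\in(F^n)^*$.

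For a centered Gaussian vector $\xi$ and a continuous linear functional $f$, we write

$$|f|_\xi=(\mathbb Ef(\xi)^2)^{1/2},\qquad \phi_\xi(\eta)=-\log\mathbb P(\|\xi\|\le\eta).$$

The entropy number $e_m(V,d)$ is the infimum of the $r$ such that $V$ is a union of at most $2^{m-1}$ sets of $d$-diameter at most $r$. We set $\mathbb D=\{1,2,4,\dots\}$.

**Definition 1.** The local sets and local entropy numbers of $\mathcal S$ at $\mathbf x$ are

$$\mathcal S_m=\{A\in\mathcal S:|A\mathbf x|_{\mathcal H}^2\le m\},\qquad \omega_m=e_m(\mathcal S_m,\ell),\qquad m\ge1.$$

The set is localized in the metric of the likelihood and covered in the metric of the loss. No relation between these two metrics is assumed.

### 1.4 Assumptions

**Assumption on the noise.** The noise is independent of the inputs. Unless stated otherwise, it is centered Gaussian and nonzero.

**Assumptions on $\mathcal S$.** The class is convex and symmetric, with finite $\ell$-diameter $\Lambda$. For Theorem 2 we exclude the trivial case $\omega_1=0$ and require one of the following.

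**(S1)** There is $\kappa<\infty$ such that every $z\in F^n$ equals $B\mathbf x$ for some $B\in\kappa\|z\|\mathcal S$.

**(S2)** $\mathcal S$ is compact in operator norm.

The ball $\mathcal B_L$ satisfies (S1) whenever the $x_i$ are linearly independent. Take $B=\sum_i f_i(\cdot)z_i$, where the $f_i$ are biorthogonal functionals of least norm. This gives

$$\kappa=L^{-1}\sum_i \operatorname{dist}\big(x_i,\operatorname{span}_{j\ne i}x_j\big)^{-1}. \tag{4}$$

The same construction applies to Hilbert–Schmidt balls. Dependent inputs reduce to independent ones by an orthogonal transformation of the sample. Condition (S2) covers the usual classes of smooth kernels.

The *depth* $J$ is the least integer $J\geq1$ such that

$$2^J\ge 2n\,\phi_\varepsilon\Big(\frac{\omega_1}{\kappa\Lambda}\Big)\ \text{ under (S1)},\qquad e_{2^J}(\mathcal S,\ell)<\omega_1\ \text{ under (S2)}.$$

**Assumptions for explicit rates.** These are used only where they are mentioned. Here $\alpha,\beta>0$.

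**$(A_\alpha)$** $X$ is centered Gaussian and $\phi_X(\eta)\asymp\eta^{-1/\alpha}$ as $\eta\to0$.

**$(B_\beta)$** There is a subset $T\ni0$ of the unit ball of $F^*$ such that $\|y\|=\sup_{t\in T}|t(y)|$ for all $y$, and $e_m(T,|\cdot|_\varepsilon)\le Cm^{-1/2-\beta}$.

In a Hilbert space, $(A_\alpha)$ holds when the eigenvalues are of order $j^{-1-2\alpha}$. It also holds for fractional Brownian motion of index $\alpha$ in $L^p$ or $C[0,1]$.

If $\phi_\varepsilon(\eta)=O(\eta^{-1/\beta})$, then $(B_\beta)$ holds with $T$ the dual ball, by (G4) below. If $F=C[0,1]$ and

$$\mathbb E(\varepsilon(s)-\varepsilon(t))^2\le C|s-t|^\gamma\quad\text{for some }\gamma>0, \tag{5}$$

then $(B_\beta)$ holds for every $\beta$, with $T$ made of $0$ and the point evaluations.

## 2 Main results

### 2.1 Mean square prediction error and optimality

Our first result makes no assumption on the geometry of $E$ and $F$, and only a second moment assumption on the new input.

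**Theorem 2.** *Under (S1) or (S2), there are absolute constants $c,C>0$ such that*

$$c\,\sup_{m\ge1}\omega_m\ \le\ \mathcal R(\mathcal S,\mathbf x)\ \le\ C\sum_{s=0}^{J}\omega_{2^s}. \tag{6}$$

*The upper bound is attained by a minimum contrast estimator whose contrast is a seminorm.*

The two sides have the same order when $\omega_{2^s}$ decreases geometrically away from its maximum. In all cases their ratio is at most of order $J$.

**Corollary 3.** *Let $E$ and $F$ be arbitrary. Assume $(A_\alpha)$ and $\phi_\varepsilon(\eta)=O(\eta^{-1/\beta})$ for some $\alpha,\beta>0$. With probability at least $1-Ce^{-cn}$ over the training inputs,*

$$c\sup_m\omega_m\le\mathcal R(\mathcal B_L,\mathbf X)\le C\log n\,\sup_m\omega_m.$$

**Remark 4.** Take $E=\mathbb R$, $n=1$ and all inputs equal to $1$. Theorem 2 then concerns the estimation of a Gaussian mean in any compact convex symmetric set, under any norm. The left side of (6) is Fano's bound, which therefore never loses more than a factor of order $J$.

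Some unbounded factor is unavoidable. In Euclidean $\mathbb R^d$, with noise variances $1/j$ and $\mathcal S$ a very large ball, the risk is of order $\sqrt{\log d}$ while $\sup_m\omega_m$ stays bounded.

We turn to exact constants. Suppose that nothing is known about the covariance of the noise, and let $\mathcal N_\sigma$ be the set of centered Gaussian laws on $F$ with $\mathbb E\|\varepsilon\|^2\le\sigma^2$.

**Theorem 5.** *Let $F=C[0,1]$, or any space containing isometric copies of all the $\ell_\infty^N$. Let $(X_1,\dots,X_{n+1})$ have any joint law with $\mathbb E\|X_{n+1}\|^2<\infty$. For all $n\ge1$, $L>0$ and $\sigma\ge0$,*

$$\inf_{\widehat Y}\ \sup_{\mathcal N_\sigma}\ \sup_{\|S\|\le L}\mathbb E\|\widehat Y-SX_{n+1}\|^2=\mathbb E\,D_n(L,\sigma)^2.$$

*The balancing predictor attains this value. The value is unchanged if the infimum and the supremum over $\mathcal N_\sigma$ are exchanged.*

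Thus one convex program in $n$ variables gives an exactly minimax predictor. The noises that approach this bound are very rough. For a fixed noise law one can do better, as the next result shows. Put

$$r_0=\frac{1+2\alpha}{4+4\alpha},\qquad r=\min\Big\{r_0,\ \frac{\alpha}{1+2(\alpha-\beta)_+}\Big\}.$$

**Theorem 6.** *Assume $(A_\alpha)$ and $(B_\beta)$.*

*(i) For all $E$ and $F$,*
$$cn^{-r_0}\le\mathcal R_n(\mathcal B_L)\le Cn^{-r},$$
*with an extra factor $\log n$ on the right if $2\beta(1+2\alpha)=1$. The upper bound is attained by an estimator that uses $L$ and $T$, but neither the laws nor their exponents.*

*(ii) If $F=C[0,1]$ and (5) holds, then $\mathcal R_n(\mathcal B_L)\asymp n^{-\min(r_0,\alpha)}$ for every $E$.*

*(iii) If $E$ and $F$ are Hilbert spaces, and the covariances of $X$ and $\varepsilon$ have eigenvalues $\lambda_j\asymp j^{-1-2\alpha}$ and $\mu_j\asymp j^{-1-2\beta}$, then $\mathcal R_n(\mathcal B_L)\ge cn^{-r}$.*

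The lower bound $n^{-r_0}$ comes from a model with real outputs. It is the exact rate for every pair of spaces when $\alpha\ge(\sqrt5-1)/4$ and $2\beta(1+2\alpha)>1$.

In general, however, small ball exponents do not determine the risk. Let $X$ be Brownian motion in $L^2$, and let $\varepsilon$ be fractional Brownian motion of index $\beta<1/4$. The noise has the same exponent in $L^2$ and in $C[0,1]$. Yet the rate is $n^{-1/(4-4\beta)}$ for $F=L^2$ and $n^{-1/3}$ for $F=C[0,1]$, which admits fewer operators. This is why Theorem 2 is expressed through the entropy of sets of operators.

**Corollary 7.** *Under $(A_\alpha)$, for fixed $L,\sigma>0$,*
$$(\mathbb ED_n(L,\sigma)^2)^{1/2}\asymp n^{-\alpha/(1+2\alpha)}.$$
*If $F=E$ or $F=C[0,1]$, then for any fixed noise law every linear smoother has maximal risk at least $cn^{-\alpha/(1+2\alpha)}$ over $\mathcal B_L$.*

For Brownian input and noise in $C[0,1]$, the minimax rate is $n^{-1/3}$, while linear smoothers cannot improve on $n^{-1/4}$.

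### 2.2 Weak convergence

For $k=k_n>0$, let $\tilde a$ minimize $\|X_{n+1}-\sum_i a_iX_i\|$ on the sphere $|a|_2^2=k/n$, and set $\widetilde Y=\sum_i\tilde a_iY_i$. To break ties, we rotate the training inputs by an independent Haar orthogonal $n\times n$ matrix, select a minimizer measurably, and rotate it back. The number $k$ plays the role of the PCA dimension.

In this subsection the noise need not be Gaussian.

**Theorem 8.** *Suppose that $n^{-1/2}\sum_i\varepsilon_i$ converges weakly in $F$ to a centered Gaussian vector $G_\varepsilon$, and that either $X$ or $\varepsilon$ is centered Gaussian. Then $\mathbb ED_n(1,1)^2\to0$. If $(n/k)\,\mathbb ED_n(1,1)^2\to0$, then for every bounded operator $S$,*

$$\sqrt{n/k}\,\big(\widetilde Y-SX_{n+1}\big)\ \overset{w}{\longrightarrow}\ G_\varepsilon\quad\text{in }F.$$

*If $G_\varepsilon\neq0$ and $q$ is the quantile of order $1-\gamma\in(0,1)$ of $\|G_\varepsilon\|$, then, uniformly over $\mathcal B_L$,*
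$$\mathbb P\big(\|\widetilde Y-SX_{n+1}\|\le q\sqrt{k/n}\big)\to1-\gamma.$$

Some sequence $k=o(n)$ is always admissible. Under $(A_\alpha)$ the condition reads $k/n^{1/(1+2\alpha)}\to\infty$. For $F=C[0,1]$ we obtain a simultaneous confidence band with no smoothness assumption on $S$.

### 2.3 Comparison with existing results – Conclusion

The rates we know of for model (1) rely on Hilbert structure. After Crambes and Mas (2009), Lian (2015) and Imaizumi and Kato (2018) treated smooth kernels, and Dette and Tang (2024) developed simultaneous inference for them. Mollenhauer, Mücke and Sullivan (2022) formulated the problem for bounded operators and proved rates for Hilbert–Schmidt ones. Non-compact operators are studied by de Hoop et al. (2023) when the eigenbasis is known, and by Kneip, Liebl and Otto (2026) for concurrent effects.

Jin et al. (2023) and Chen and Sanz-Alonso (2026) obtain minimax rates on Sobolev scales, the latter for classes and losses defined by operator norms. They regularize each output scale separately, and the same idea is present in (12) below. Our results need no basis and apply to every pair of spaces.

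Entropy characterizations of minimax risk go back to Le Cam (1973), Birgé (1983) and Yang and Barron (1999). Neykov (2023) gives a sharp one for convex Gaussian models. They concern losses comparable to the information metric. At the other extreme, the risk for one linear functional is governed by a modulus of continuity, which is our $\omega_1$ (Donoho, 1994a). Theorem 2 joins these two theories. Ma and Wu (2015) treat unitarily invariant matrix norms by volume arguments.

Our contrast is essentially of the polyhedral type of Juditsky and Nemirovski (2020), who prove near optimality for structured sets and norms. Testing convex sets by separating hyperplanes is classical. The new step is to construct the hyperplanes from the coarsest level upwards, each inside the constraints already imposed, so that the errors of the levels add.

The weights in (3) belong to optimal recovery (Micchelli and Rivlin, 1977; Donoho, 1994a) and resemble functional synthetic controls (Okano and Kurisu, 2026). Donoho (1994b) showed that Gaussian noise acts asymptotically as bounded noise under supremum loss. Theorem 5 makes this an identity at fixed $n$.

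Several questions remain. Theorem 2 is conditional on the training inputs, and its estimator uses the laws of $X$ and $\varepsilon$. We do not claim that the estimators of Theorems 2 and 6 can be computed in polynomial time. Finally, the quantile in Theorem 8 has to be estimated in practice.

## 3 Mathematical derivations

The constants $c,C$ are absolute in (G1), (G2), Lemma 9 and the proof of Theorem 2. Elsewhere they may depend on the laws, on $L$ and on $\sigma$, but not on $n$, $k$, $m$ or $S$. In statements about rates, $n$ is large enough.

### 3.1 Preliminary material

Let $\xi,\xi_1,\dots,\xi_n$ be independent copies of a centered Gaussian vector, and let $V\ni0$ be a bounded subset of the dual space. The first three facts can be found in Ledoux and Talagrand (1991).

**(G1)** (Sudakov, Dudley.)
$$c\sup_m\sqrt m\,e_m(V,|\cdot|_\xi)\le\Big(\mathbb E\sup_{f\in V}f(\xi)^2\Big)^{1/2}\le C\sum_{m\in\mathbb D}\sqrt m\,e_m(V,|\cdot|_\xi).$$

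**(G2)** (Chevet.) If $V$ and the bounded set $W\subset\mathbb R^n$ are symmetric, and $g$ is standard Gaussian in $\mathbb R^n$, then
$$\Big\|\sup_{v\in W,f\in V}\sum_i v_if(\xi_i)\Big\|_{L^2}\le C\Big(\sup_V|f|_\xi\ \mathbb E\sup_W\langle g,v\rangle+\sup_W|v|_2\ \mathbb E\sup_Vf(\xi)\Big).$$

**(G3)** (Borell.) If $U$ is closed and $\mathbb P(\boldsymbol\varepsilon\in U)\ge e^{-a}$, then for $u\ge0$,
$$\mathbb P\big(\boldsymbol\varepsilon\notin U+(\sqrt{2a}+u)\mathbb B\big)\le e^{-u^2/2}.$$

**(G4)** If $\phi_\xi(\eta)\asymp\eta^{-1/\alpha}$, the dual unit ball has entropy numbers of order $m^{-1/2-\alpha}$ for $|\cdot|_\xi$. The upper bound on $\phi_\xi$ alone gives the upper bound on these numbers. This combines Kuelbs and Li (1993) and Li and Linde (1999) with the duality theorem of Artstein, Milman and Szarek (2004).

The first lemma holds for both fixed and random training inputs.

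**Lemma 9.** *If $\mathcal V\subset\mathcal S$ and $\mathbb E|A\mathbf X|_{\mathcal H}^2\le m$ for all $A\in\mathcal V$, then the minimax risk over $\mathcal S$ is at least $c\,e_m(\mathcal V,\ell)$.*

**Proof.** Let $\rho<e_m(\mathcal V,\ell)$. There are $N=2^{m-1}+1$ points of $\mathcal V$ at mutual distances greater than $\rho/2$. Otherwise $2^{m-1}$ balls of radius $\rho/2$ would cover $\mathcal V$. Note that $\log N\ge m/2$.

Divide these operators by $4$. They remain in $\mathcal S$. By the Cameron–Martin formula, the corresponding laws have Kullback–Leibler divergences at most $m/8\le(\log N)/4$. Fano's lemma, in the form of Birgé (2005) which is valid for all $N\ge2$, shows that every test errs with probability at least $c$ under one of them.

Given a predictor, consider the test that selects the operator nearest to it in $L^2(\mathbb P_X;F)$. This test errs only when the predictor is at distance at least $\rho/16$ from the true operator. ∎

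For $f\in E^*$ put $|f|_n^2=n^{-1}\sum_if(X_i)^2$. For real $k\ge1$, let

$$\delta_k=k^{-1/2-\alpha},\qquad V_k=\{f\in E^*:\|f\|\le8L,\ |f|_X\le\delta_k\}.$$

**Lemma 10.** *Assume $(A_\alpha)$.*

*(a) We have $e_k(V_k,|\cdot|_X)\ge c\delta_k$ for integer $k$, and $\|\sup_{V_k}f(X)\|_{L^2}\asymp k^{-\alpha}$.*

*(b) There are $c_0\in(0,1)$ and an event $\mathcal A_n$, depending on $\mathbf X$ and of probability at least $1-2e^{-cn}$, on which for all $\|f\|\le8L$,*
$$|f|_X\le\max(2|f|_n,\delta_{c_0n}),\qquad |f|_n\le2\max(|f|_X,\delta_{c_0n}).$$

*(c) For every subspace $H\subset E$ of dimension at most $n$, $\mathbb P(\operatorname{dist}(X,H)\le cn^{-\alpha})\le e^{-n}$.*

**Proof.** (a) By (G4), the dual unit ball is a union of $2^{k-1}$ sets of diameter at most $C\delta_k$. For one of them, $e_k$ is at least the number $e_{2k-1}$ of the whole ball, hence at least $c\delta_k$. After translation and multiplication by a constant, this set lies in $V_k$. This proves the first claim.

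The lower bound in the second claim now follows from (G1). So does the upper bound, since $\sum_{m\in\mathbb D}\sqrt m\min(\delta_k,\delta_m)\le Ck^{-\alpha}$.

(b) The deviation inequality of Liaw et al. (2017) states that, with probability at least $1-2e^{-u^2}$,
$$\sup_{V_k}\big||f|_n-|f|_X\big|\le Cn^{-1/2}\Big(\mathbb E\sup_{V_k}f(X)+u\delta_k\Big).$$
By (a), the right side is at most $\delta_k/2$ for $k=c_0n$ and $u=c\sqrt n$, with small constants. This settles the case $|f|_X\le\delta_k$. In the other case, apply the inequality to $\delta_kf/|f|_X$.

(c) Choose $M$ such that $\phi_X(2\eta)-\phi_X(M\eta)\ge c_1\eta^{-1/\alpha}$ for small $\eta$, with $c_1>0$. The set $\{x:\operatorname{dist}(x,H)\le\eta,\ \|x\|\le M\eta\}$ is covered by $(2M+3)^n$ balls of radius $2\eta$. Each has probability at most $e^{-\phi_X(2\eta)}$, by Anderson's inequality.

Closed symmetric convex sets are positively correlated under a centered Gaussian law (Royen, 2014). Hence
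$$\mathbb P(\operatorname{dist}(X,H)\le\eta)\,e^{-\phi_X(M\eta)}\le(2M+3)^ne^{-\phi_X(2\eta)}.$$
Take $\eta=cn^{-\alpha}$ with $c$ small. ∎

### 3.2 Proofs of the main results

**Proof of Theorem 2.** The lower bound is Lemma 9 with $\mathcal V=\mathcal S_m$. We prove the upper bound in four steps. All the $\omega_m$ are positive, since $\mathcal S_1$ contains a segment of positive length.

*Step 1: the cells.* Put $K_s=\mathcal S_{2^s}$ for $0\le s<J$. For $1\le s<J$, this set is a union of at most $2^{2^s-1}$ cells of $\ell$-diameter at most $d_s=2\omega_{2^s}$.

Under (S1), let $\eta=\omega_1/(\kappa\Lambda)$, let $U$ be the closed unit ball of $F^n$, and let $\nu_*$ be the gauge of $2^{J/2}\mathbb B+\eta U$. Under (S2), let $\nu_*=0$. Define
$$K_J=\{A\in\mathcal S:\nu_*(A\mathbf x)\le1\}.$$

We claim that $K_J$ is a union of at most $2^{2^J-1}$ cells of diameter at most $d_J=4\omega_{2^J}+\omega_1$. Under (S2) this follows from the definition of $J$. Under (S1), write $A\mathbf x=h+B\mathbf x$ with $h\in2^{J/2}\mathbb B$ and $B\in(\omega_1/\Lambda)\mathcal S\subset\mathcal S$. Then $\ell(B)\le\omega_1/2$ and $(A-B)/2\in\mathcal S_{2^J}$. Cover $\mathcal S_{2^J}$ by cells of diameter at most $2\omega_{2^J}$, and group the operators $A$ according to the cell of $(A-B)/2$.

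Replace every cell by its convex hull, or by its closed convex hull under (S2). The diameters do not change, and the cells of level $s$ remain in $K_s$.

*Step 2: the contrast.* Put $\rho_s=\omega_1+d_1+\dots+d_s$. We construct continuous seminorms $\nu_0\le\dots\le\nu_J$ on $F^n$ such that

$$A\in K_s\ \text{ and }\ \nu_s(A\mathbf x)\le1\quad\Longrightarrow\quad\ell(A)\le\rho_s. \tag{7}$$

For $s=0$ take $\nu_0=0$. Suppose that $\nu_{s-1}$ has been constructed. To each cell $\mathcal V$ of level $s$ associate the convex set
$$Z_{\mathcal V}=\{A\mathbf x:A\in\mathcal V,\ \nu_{s-1}(A\mathbf x)\le1\}.$$
Discard the cells for which it is empty. The others are of two types.

A cell is of the first type if the closure of $Z_{\mathcal V}$ meets $2^{(s-1)/2}\mathbb B$. Then for each $\theta>0$ there are $A_0\in\mathcal V$ and $B\in\theta\mathcal S$ such that
$$\nu_{s-1}(A_0\mathbf x)\le1,\qquad \nu_{s-1}(B\mathbf x)\le\theta,\qquad (A_0+B)\mathbf x\in2^{(s-1)/2}\mathbb B.$$
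Under (S1), we take $A_0\mathbf x$ close enough to a point of the intersection and let $B$ interpolate the difference. Under (S2), the set $Z_{\mathcal V}$ is compact and we take $B=0$.

Apply (7) at level $s-1$ to $(A_0+B)/(1+\theta)$. This gives $\ell(A_0)\le(1+\theta)\rho_{s-1}+\theta\Lambda$. Letting $\theta\to0$, we see that $\ell\le\rho_{s-1}+d_s=\rho_s$ on the whole cell.

For a cell of the second type, the closure of $Z_{\mathcal V}$ is disjoint from the compact convex set $2^{(s-1)/2}\mathbb B$. The Hahn–Banach theorem gives $t_{\mathcal V}\in(F^n)^*$ with

$$\sup_{2^{(s-1)/2}\mathbb B}t_{\mathcal V}<1<\inf_{Z_{\mathcal V}}t_{\mathcal V}. \tag{8}$$

Let $\nu_s$ be the maximum of $\nu_{s-1}$ and of the $|t_{\mathcal V}|$ over these cells. An operator satisfying the hypothesis of (7) cannot lie in a discarded cell or in a cell of the second type. So (7) holds at level $s$.

Set $\nu=\max(\nu_J,\nu_*)$. By (7) and scaling,

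$$\ell(A)\le\rho_J\max\{1,\nu(A\mathbf x)\}\qquad\text{for all }A\in\mathcal S. \tag{9}$$

*Step 3: the contrast of the noise.* By (8), a functional of level $s$ satisfies $\operatorname{Var}t_{\mathcal V}(\boldsymbol\varepsilon)\le2^{1-s}$. For $u\ge3$ we get
$$\mathbb P(\nu_J(\boldsymbol\varepsilon)>u)\le\sum_{s\ge1}2^{2^s}e^{-2^su^2/4}\le2e^{-u^2/4}.$$
Under (S1), $\mathbb P(\boldsymbol\varepsilon\in\eta U)=e^{-n\phi_\varepsilon(\eta)}$. So (G3) and the definition of $J$ give $\mathbb P(\nu_*(\boldsymbol\varepsilon)>u)\le e^{-(u-1)^2}$ for $u\ge1$. Hence $\mathbb E\nu(\boldsymbol\varepsilon)^2\le C$.

*Step 4: the estimator.* Choose a sequence in $\mathcal S$ whose values at $\mathbf x$ are dense in $\{A\mathbf x:A\in\mathcal S\}$. Let $\widehat S$ be its first term $S'$ for which $\nu(\mathbf Y-S'\mathbf x)$ is within $1$ of the infimum over $\mathcal S$. This choice is measurable.

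The operator $A=(\widehat S-S)/2$ belongs to $\mathcal S$, and $\nu(A\mathbf x)\le\nu(\boldsymbol\varepsilon)+1/2$. By (9),
$$\ell(\widehat S-S)\le2\rho_J\big(1+\nu(\boldsymbol\varepsilon)\big).$$
Since $\rho_J\le4\sum_{s=0}^J\omega_{2^s}$, Step 3 concludes the proof. ∎

**Proof of Corollary 3.** By (4) and Lemma 10(c), $\kappa\le Cn^{1+\alpha}$ with probability at least $1-ne^{-n}$. Also $\Lambda\le C$.

Fix $y_0\ne0$ with $|y_0|_{\mathcal H}<\infty$, and $f\in E^*$ with $|f|_X>0$. On $\mathcal A_n$, the operator $cn^{-1/2}f(\cdot)y_0$ lies in $\mathcal S_1$, so $\omega_1\ge cn^{-1/2}$. Thus $\omega_1/(\kappa\Lambda)\ge cn^{-3/2-\alpha}$, and $J\le C\log n$. ∎

**Proof of Theorem 5.** Given the inputs, $\sum_ia_i\varepsilon_i$ has the law of $|a|_2\varepsilon$. By (2) and Minkowski's inequality, the conditional mean square error of the balancing predictor is at most $D_n^2$.

We prove the lower bound for predictors that know the noise law and may use independent randomization. Writing the norm in (3) as a maximum over the dual ball, the minimax theorem gives

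$$D_n=\max\{f(X_{n+1}):\|f\|\le L,\ |f(\mathbf X)|_2\le\sigma\}. \tag{10}$$

Let $H_p$ be the span of the first $p$ terms of a weak* dense sequence in the unit ball of $E^*$. Let $D^{(p)}$ be the maximum (10) restricted to $f\in H_p$.

Consider the restrictions to $W=\operatorname{span}(X_1,\dots,X_{n+1})$ of the functionals of $\bigcup_pH_p$ of norm at most $L$. They form a dense convex subset of the ball of radius $L$ in $W^*$. As $W^*$ has finite dimension, they contain the open ball. Hence $D^{(p)}\uparrow D_n$, and it suffices to prove the lower bound $\mathbb E(D^{(p)})^2$ for each $p$.

An isometric copy of $\ell_\infty^N$ is the range of a projection of norm one, so we may take $F=\ell_\infty^N$. Draw $Sx=(f_j(x))_{j\le N}$ at random, with the $f_j$ independent and uniform on the ball of radius $L$ in $H_p$. Let the noise have independent $\mathcal N(0,s_N^2)$ coordinates, where
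$$s_N^2=\frac{\sigma^2}{\mathbb E\max_{j\le N}g_j^2}=\frac{(1+o(1))\,\sigma^2}{2\log N}.$$
This law belongs to $\mathcal N_\sigma$.

Condition on all the inputs. Fix $\theta<1$, and let $f$ be $\theta$ times a maximizer for $D^{(p)}$. Put $v=f(\mathbf X)$, so that $|v|_2\le\theta\sigma$. Coordinate $j$ provides an observation $f_j(\mathbf X)+s_Ng^{(j)}\in\mathbb R^n$ and a target $f_j(X_{n+1})$. These pairs are independent over $j$.

Let $\zeta$ be uniform on the ball of radius $(1-\theta)L$ in $H_p$, and let $\chi$ be an independent fair sign. The law of $f_j$ dominates $(1-\theta)^p$ times the law of $\zeta+\chi f$.

The two laws $\mathcal N(\pm v,s_N^2I)$ have a common part of mass $2\mathbb P(g_1>|v|_2/s_N)\ge N^{-\theta^2-o(1)}$. When $\sigma=0$, this mass is $1$. Let $\psi$ be drawn from the normalized common part, independently of $(\zeta,\chi)$. The law of each pair then dominates $\pi_N$ times the law of

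$$\big(\zeta(\mathbf X)+\psi,\ \ \zeta(X_{n+1})+\chi f(X_{n+1})\big), \tag{11}$$

where $N\pi_N\to\infty$.

Realize each pair as a mixture having (11) as a component of weight $\pi_N$. With probability $1-(1-\pi_N)^N\to1$, some coordinate is drawn from this component. For the first such coordinate, $\chi$ is still a fair sign given the mixture labels, all the observations and $\zeta$. The conditional mean square error in that coordinate is therefore at least $f(X_{n+1})^2=\theta^2(D^{(p)})^2$.

Neither the prior nor the noise law depends on the inputs. Integrate over the inputs, apply Fatou's lemma as $N\to\infty$, and let $\theta\to1$. ∎

**Proof of Theorem 6, upper bounds.** Write $\langle v,v'\rangle_n=n^{-1}\sum_iv_iv_i'$ and $\mathcal K=\{f\in E^*:\|f\|\le4L\}$. For $v\in\mathbb R^n$, define $Q(v)\geq0$ by
$$Q(v)^2=\sup_{f\in\mathcal K}\big\{2\langle f(\mathbf X),v\rangle_n-|f|_n^2\big\}.$$
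This is the mean square explained by a constrained regression of $v$ on the inputs. For $z\in F^n$, put $d_z(t,t')=Q\big((t-t')(z)\big)$ and
$$\Psi(z)=\sum_{m\in\mathbb D,\,m\le n}\sqrt m\,\min\big\{e_m(T,d_z),\ e_m(\mathcal K,|\cdot|_n)\big\}.$$
The function $\Psi$ is jointly continuous in $(\mathbf X,z)$.

Fix a sequence that is dense in $\mathcal B_L$ for pointwise convergence. Let $\widehat S$ be its first term $S'$ for which $\Psi(\mathbf Y-S'\mathbf X)$ is within $1/n$ of the infimum. Since $\ell(\widehat S-S)\le C$, it is enough to work on $\mathcal A_n$.

*Reduction to the contrast of the noise.* If $f\in\mathcal K$ and $f(\mathbf X)=v-v'$, then testing the suprema with $\pm f/2$ gives
$$|f|_n^2\le2Q(v)^2+2Q(v')^2.$$
Let $A=\widehat S-S$ and $\hat{\boldsymbol\varepsilon}=\mathbf Y-\widehat S\mathbf X$, so that $A\mathbf X=\boldsymbol\varepsilon-\hat{\boldsymbol\varepsilon}$. Apply the inequality to $f=A^*(t-t')$ and intersect two coverings of $T$. We obtain
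$$e_{2m-1}(A^*T,|\cdot|_n)\le\sqrt2\,\big[e_m(T,d_{\boldsymbol\varepsilon})+e_m(T,d_{\hat{\boldsymbol\varepsilon}})\big].$$
The left side is also at most $e_m(\mathcal K,|\cdot|_n)$.

Now apply (G1) to $A^*T$. For $m\le n$, use Lemma 10(b) to pass from $|\cdot|_n$ to $|\cdot|_X$. For $m>n$, use (G4). This yields
$$\ell(A)\le C\big[\Psi(\boldsymbol\varepsilon)+\Psi(\hat{\boldsymbol\varepsilon})+n^{-\alpha}\big]\le C\big[\Psi(\boldsymbol\varepsilon)+n^{-\alpha}+n^{-1}\big].$$

*One scale.* Let $m\le k\le c_0n$, and put $M(v)=\sup_{f\in V_k}\langle f(\mathbf X),v\rangle_n$. For $f\in\mathcal K$, scaling and Lemma 10(b) give
$$\langle f(\mathbf X),v\rangle_n\le M(v)\,(1+2|f|_n/\delta_k).$$
Maximizing over $|f|_n$, we find $Q(v)\le\delta_k+2M(v)/\delta_k$.

Cover $T$ by $2^{m-1}$ cells of $|\cdot|_\varepsilon$-diameter at most $Cm^{-1/2-\beta}$. Let $T_m$ be the set of differences of two points in the same cell. By $(B_\beta)$ and (G1), $\mathbb E\sup_{T_m}t(\varepsilon)\le Cm^{-\beta}$.

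Apply (G2), conditionally on $\mathbf X$, to $T_m$ and $W=\{f(\mathbf X):f\in V_k\}$. On $\mathcal A_n$, the radius of $W$ is at most $2\sqrt n\,\delta_k$. Since $\sum_ig_iX_i$ has the law of $|g|_2X$, Lemma 10(a) bounds the $L^2$ norm of the Gaussian width of $W$ by $C\sqrt n\,k^{-\alpha}$. Therefore
$$\Big\|\mathbf 1_{\mathcal A_n}\sup_{t\in T_m}M(t(\boldsymbol\varepsilon))\Big\|_{L^2}\le Cn^{-1/2}\big(m^{-1/2-\beta}k^{-\alpha}+m^{-\beta}\delta_k\big).$$
As $m\le k$, it follows that

$$\big\|\mathbf 1_{\mathcal A_n}\sqrt m\,e_m(T,d_{\boldsymbol\varepsilon})\big\|_{L^2}\le C\Big(\sqrt m\,\delta_k+m^{-\beta}\sqrt{k/n}\Big). \tag{12}$$

*Summation.* Let $m_*=c_0n^{1/(1+2(\alpha-\beta)_+)}$. For $m_*<m\le n$, Lemma 10(b) and (G4) give $\sqrt m\,e_m(\mathcal K,|\cdot|_n)\le Cm^{-\alpha}$. These scales contribute at most $Cm_*^{-\alpha}$.

For $m\le m_*$, put $k_m=(nm^{1+2\beta})^{1/(2+2\alpha)}$, which is at least $m$. Use (12) with $k=\min(k_m,c_0n)$. The bound is at most $C(u_m+\sqrt m\,n^{-1/2-\alpha})$, where
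$$u_m=\sqrt m\,\delta_{k_m}=n^{-r_0}\,m^{\frac{1-2\beta(1+2\alpha)}{4+4\alpha}}\le m^{-\alpha}.$$
The sequence $u_m$ is geometric along $\mathbb D$. Its sum over $m\le m_*$ is at most $C(n^{-r_0}+m_*^{-\alpha})$, unless its exponent vanishes. In that case the sum is at most $Cn^{-r_0}\log n$. The remaining terms sum to at most $Cn^{-\alpha}$.

This proves the upper bound in (i). Taking $\beta$ large gives the upper bound in (ii). ∎

**Proof of Theorem 6, lower bounds.** (i) Let $k=\lceil n^{1/(2+2\alpha)}\rceil$, so that $n\delta_k^2\le k$. Take $y_0$ as in the proof of Corollary 3. For a small constant $\theta$, the operators $\theta f(\cdot)y_0$ with $f\in V_k$ satisfy the hypotheses of Lemma 9 with $m=k$. By Lemma 10(a), the risk is at least $c\delta_k\ge cn^{-r_0}$.

(ii) A predictor given noiseless outputs can add the noise itself. So the lower bound proved for Theorem 5, with $\sigma=0$, gives
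$$\mathcal R_n(\mathcal B_L)^2\ge L^2\,\mathbb E\operatorname{dist}\big(X_{n+1},\operatorname{span}(X_1,\dots,X_n)\big)^2.$$
By Lemma 10(c), this is at least $cn^{-2\alpha}$. Combine it with (i).

(iii) Suppose first that $\beta<\alpha$, and let $k=\lceil n^{1/(1+2\alpha-2\beta)}\rceil$. Consider the operators of norm at most $\theta L$ that map the input eigenvectors of indices $k+1,\dots,2k$ into the span of the first $k$ noise eigenvectors, and vanish on the orthogonal complement. For a small constant $\theta$, they satisfy
$$\mathbb E|A\mathbf X|_{\mathcal H}^2\le\theta^2L^2nk\lambda_k/\mu_k\le k^2,\qquad \ell(A)\ge\sqrt{\lambda_{2k}}\,\|A\|_{HS}.$$

For the Hilbert–Schmidt distance, the operator unit ball of $k\times k$ matrices has $e_{k^2}\ge c\sqrt k$. Indeed, a standard Gaussian matrix divided by $4\sqrt k$ falls in this ball with probability at least $1/2$. For small $c$, it falls in any given set of diameter $c\sqrt k$ with probability at most $4^{-k^2}$. Lemma 9 with $m=k^2$ gives the lower bound $c\sqrt{k\lambda_{2k}}\ge ck^{-\alpha}$.

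Suppose now that $\beta\ge\alpha$. Let $\Pi$ project on the first $2n$ input eigenvectors. Draw $S=LO\Pi$, where $O$ is a Haar distributed isometry from the range of $\Pi$ onto a fixed subspace of $F$. Put $H=\operatorname{span}_{i\le n}\Pi X_i$.

Composing $O$ with the reflection in $H$ preserves its law and the data. It moves the target by $2L\operatorname{dist}(\Pi X_{n+1},H)$. The mean square risk is therefore at least
$$L^2\,\mathbb E\operatorname{dist}(\Pi X_{n+1},H)^2\ge L^2n\lambda_{2n}\ge cn^{-2\alpha}.$$
In both cases, (i) completes the proof. ∎

**Proof of Corollary 7.** Let $k=\lceil n^{1/(1+2\alpha)}\rceil$, so that $\delta_k\asymp n^{-1/2}$. On $\mathcal A_n$, the constraint set in (10) lies between $cV_k$ and $CV_k$. Off this event we use $D_n\le L\|X_{n+1}\|$. Lemma 10(a) gives the first claim.

For the second, let $S$ be $L$ times a linear isometry from $E$ into $F$. For $F=C[0,1]$ such an isometry exists by the Banach–Mazur theorem. Put $\sigma^2=\mathbb E\|\varepsilon\|^2$. By symmetry of the noise and convexity, the conditional mean square norm of (2) is at least that of each of its two terms. It is thus at least $D_n(L,\sigma)^2/4$. ∎

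**Proof of Theorem 8.** Write $D_n=D_n(1,1)$. The new input lies almost surely in the support of $X$. For fixed $j$ and $\eta>0$, with probability tending to one, at least $j$ training inputs lie within $\eta$ of it. Averaging them gives $D_n\le\eta+j^{-1/2}$. Since $D_n\le\|X_{n+1}\|$, we get $\mathbb ED_n^2\to0$.

Put $\tau=\sqrt{k/n}$ and $h_n=\operatorname{dist}(X_n,\operatorname{span}_{i<n}X_i)$. Then $\mathbb Eh_n^2\le\mathbb ED_{n-1}^2\to0$. There is a unit vector $u\in\mathbb R^n$ with $\|\sum_iu_iX_i\|\le h_n$.

With probability tending to one, $D_n\le\tau$, and the minimizer $a$ of (3) then satisfies $|a|_2\le\tau$. For some $b\in[0,2\tau]$, the vector $a+bu$ has norm $\tau$. Hence, on this event,

$$\tau^{-1}\Big\|X_{n+1}-\sum_i\tilde a_iX_i\Big\|\le D_n/\tau+2h_n,$$

and the right side tends to zero in probability. So the first term of (2), divided by $\tau$, vanishes uniformly over $\mathcal B_L$.

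The second term, divided by $\tau$, is $\tau^{-1}\sum_i\tilde a_i\varepsilon_i$. If the noise is Gaussian, it has exactly the law of $G_\varepsilon$.

If the inputs are Gaussian, the Haar matrix is independent of the rotated inputs and of $X_{n+1}$. So $\tilde a/\tau$ is uniform on the unit sphere and independent of the noise. The term then has the law of
$$\frac{\sqrt n}{|g|_2}\cdot\frac1{\sqrt n}\sum_ig_i\varepsilon_i.$$
If $\varepsilon$ satisfies the central limit theorem, so does $g_1\varepsilon$ (Ledoux and Talagrand, 1991, Proposition 10.4), and the two have the same covariance. The limit is again $G_\varepsilon$.

Finally, this term does not depend on $S$, and $\|G_\varepsilon\|$ has no atom when $G_\varepsilon\neq0$. The uniform coverage statement follows. ∎
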